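\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Coding Delay Distribution of Chunked Codes\\ over Line Networks with Arbitrary Loss Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the coding delay of a chunked code with $q\ge2$ disjoint chunks over a line network of $L\ge2$ links with deterministic regular transmissions and Bernoulli losses. We give a finite formula for the probability of missing any deadline, with relative error $O(\ln^4q/q)$. For a failure probability $\epsilon\le1/2$ and large $\ell=\ln(q/\epsilon)$, we also show that an explicit two-variable minimization gives the overhead, with relative error $O(\ln\ell/\ell)$. Both errors are uniform in the network length, the chunk size, the field size and the loss rates of the individual links. The result on the overhead holds for Poisson transmissions too. These results replace the cube-root upper bound of Heidarzadeh and Banihashemi with asymptotically matching upper and lower bounds, and remove its condition on the chunk size.
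\end{abstract}

\section{Introduction}
Chunked codes (CC)~\cite{MHL} reduce the cost of random linear network codes (dense codes). They split a message of $k$ vectors into $q$ \emph{chunks} of size $\alpha=k/q$, and mix only packets of the same chunk. The price is a longer \emph{coding delay} $D$, the time the sink needs to recover the message. Over a line network with $L$ links and capacity $p$, this price is measured by the \emph{overhead} $\eta=D_\epsilon-k/p$, where $D_\epsilon$ is the smallest deadline that is missed with probability at most $\epsilon$.

Lun \emph{et al.}~\cite{LMKE} showed that dense codes achieve the capacity by following innovative packets through a queueing network. The delay of dense codes was analyzed in~\cite{PFS} for two identical links, and in~\cite{DDHE} for an infinitely large field and a unique worst link. Haeupler~\cite{Hae} bounded it over any field by a union bound over dual vectors. For CC without relays, Li, Soljanin and Spasojevi\'c~\cite{LSS} treated the delay as a coupon collector's problem.

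The closest work is that of Heidarzadeh and Banihashemi~\cite{HB,HB2}. Their main theorem~\cite[Theorem~5]{HB} concerns binary CC with regular transmissions and Bernoulli losses, and gives
\begin{equation}\label{eq:old}
\eta=O\bigg(\frac kp\Big(\frac{L\ln(kL/\epsilon)}{\alpha}\Big)^{1/3}\bigg)\qquad\text{if }\alpha=\omega\big(L\ln(kL/\epsilon)\big).
\end{equation}
This is the best published bound that we know of for this problem. It comes with no converse.

Here we determine the distribution of the delay. Let $L\ge2$, and let the field, the chunk size and the success parameters $p_1,\dots,p_L$ of the links be arbitrary. Put $\ell=\ln(q/\epsilon)$. Our contributions are the following.
\begin{itemize}
\item For $q\ge2$, we prove that $\Pr\{D>t\}=(1+O(\ln^4q/q))(1-e^{-q\Pi(t)})$ at every deadline $t$, where $\Pi(t)$ is an explicit finite sum (Theorem~\ref{thm:law}).
\item For $q\ge2$, $\epsilon\le1/2$ and $\ell$ above an absolute constant, we prove that
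\[N\big(\ell-3\ln(1+\ell)-O(1)\big)<D_\epsilon\le N(\ell)+1,\]
where $N$ is an explicit concave function (Theorem~\ref{thm:main}). This gives the overhead up to a factor $1+O(\ln\ell/\ell)$, whether or not the code operates near the capacity. The result also covers $q=1$ and $p<1$, with constants depending on $p$.
\item Under the same conditions, we obtain the order of the overhead in elementary terms for every profile $\{p_i\}$. For identical links we also evaluate its leading constant, when $\ell\to\infty$ and $\alpha=\omega(L+\ell)$. Finally, we extend Theorem~\ref{thm:main} to precoded CC and to Poisson transmissions.
\end{itemize}

Our starting point is that the ranks at the nodes evolve like a stochastic higher spin six vertex model. Lemmas~\ref{lem:int} and~\ref{lem:schur} adapt a contour formula of Borodin and Petrov~\cite[Lemma~9.11]{BP} and an identity of Borodin~\cite[Theorem~4.2]{Bor}. Our parameters fall outside the range assumed in~\cite{Bor}, so both lemmas are proved in full. Related methods have been used for random triangular matrices over finite fields~\cite{VP}. Lemma~\ref{lem:up} is a version of a bound that Emrah, Janjigian and Sepp\"al\"ainen~\cite{EJS} derive from an identity of Rains~\cite{Rai}. The main new tool is a matching lower bound that is uniform in all the parameters (Lemmas~\ref{lem:arcs}--\ref{lem:low}).

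\section{Network Model and Problem Setup}
\subsection{Transmission and Loss Model}
The nodes are $0,\dots,L$, with $L\ge2$. Node $0$ is the source, node $L$ is the sink, and link $i$ goes from node $i-1$ to node $i$. Each packet sent over link $i$ arrives with probability $p_i\in(0,1]$, independently of everything else. The capacity is $p=\min_ip_i$.

With \emph{deterministic regular} transmissions, each link is used once in each slot $1,2,\dots$. Packets arrive instantly, and within a slot the links act in the order $1,\dots,L$.\footnote{If a packet can be used only from the slot after its arrival, the delay increases by exactly $L-1$ in distribution. To see this, shift the clock of link $i$ by $i-1$.} With \emph{Poisson} transmissions, the links are used at the points of independent Poisson processes of rates $\lambda_i$.

\subsection{Problem Setup}
Coding is over a finite field $\mathbb F$, and $\theta=1/|\mathbb F|\le1/2$. For each transmission, the sender picks one of the $q$ disjoint chunks uniformly and independently. It sends a combination of all the vectors of that chunk in its possession, with independent uniform coefficients; an empty combination is zero. A chunk is decoded once its global encoding vectors at the sink have rank $\alpha$. We write $T$ for the decoding time of a fixed chunk, and $D$ for the largest of the $q$ decoding times.

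Put $a_i=p_i/q$ and $a=p/q$. Our lower bounds assume
\begin{equation}\label{eq:a0}
a\le a_0<1 .
\end{equation}
The letters $c,C$ denote positive constants that depend only on $a_0$ and may change from line to line. For $q\ge2$ we take $a_0=1/2$, so that~\eqref{eq:a0} holds and the constants are absolute.

\section{Deterministic Regular Transmissions and Bernoulli Losses}
A fixed chunk behaves as a dense code of size $\alpha$ with success parameters $a_i$. We analyze such a code first, and then combine the chunks.

Let $b_i=(1-a_i)/a_i$ and $b=\max_ib_i$, and define
\[
Z(w)=\prod_{j\ge0}\frac{(1+\theta^{j+1}w)^{L-1}}{\prod_{i=1}^L(1-\theta^jb_iw)},\qquad
\Phi_{n,t}(w)=\frac{w^nZ(w)}{(1+w)^t}.
\]
Call a pair $(x,y)$ \emph{admissible} if $0<\theta y\le x\le y<1/b$, where $1/0=\infty$. For real $n,t>0$, put
\[
E(t)=\sup_{(x,y)\text{ admissible}}\ln\frac{\Phi_{\alpha,t}(x)}{\Phi_{\alpha,t}(y)},\qquad
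I_n(t)=\sup_{0<x\le y<1/b}\ln\frac{\Phi_{n,t}(x)}{\Phi_{n,t}(y)}.
\]
Clearly $I_n(t)$ is non-increasing in $n$ and non-decreasing in $t$. The substitution $v=w/(1+w)$ maps $(0,1/b)$ onto $(0,a)$, and
\begin{gather}
\frac{d}{dv}\ln\Phi_{n,t}=\frac{\tau_n(v)-t}{1-v},\qquad \tau_n(v)=\frac nv+\sigma(v),\label{eq:tau}\\
\sigma(v)=\sum_{j\ge0}\bigg(\sum_{i=1}^L\frac{\theta^jb_i}{1-(1+\theta^jb_i)v}+\frac{(L-1)\theta^{j+1}}{1-(1-\theta^{j+1})v}\bigg).\label{eq:sigma}
\end{gather}
Each non-zero term of $\sigma$ is a positive multiple of $1/(d-v)$ for some $d\ge a$. The term of link $i$ with $j=0$ is $(1-a_i)/(a_i-v)$.

Under~\eqref{eq:a0}, $\tau_n$ is therefore strictly convex and tends to infinity at both ends of $(0,a)$. If $I_n(t)>0$, then $\tau_n-t$ has exactly two zeros $v_1<v_2$, both simple. The corresponding values $x_*<y_*$ of $w$ attain $I_n(t)$. As $n$ grows, they move continuously towards each other until they merge.

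\subsection{Dense Codes}
In this subsection $t\ge1$ is an integer. We first find the exact law of $T$, and then estimate its tail. Define
\[
\langle f_1,\dots,f_n\rangle=\oint\!\cdots\!\oint\prod_{j<l}\frac{z_j-z_l}{z_j-\theta z_l}\prod_{j=1}^nf_j(z_j)\frac{-dz_j}{2\pi\ii z_j},\qquad
F_{i,u}(z)=\frac{(1+\theta z)^{u+L-i}}{(1+z)^u\prod_{l=i}^L(1-b_lz)}.
\]
Each contour is the positively oriented circle $|z+1|=1/4$, and the empty bracket is $1$. Note that $z_j\ne\theta z_l$ on and inside these circles.

\begin{lemma}\label{lem:int}
$\Pr\{T\le t\}=\langle F_{1,t},\dots,F_{1,t}\rangle$, with $\alpha$ entries.
\end{lemma}
\begin{IEEEproof}
Let $r_i$ be the rank at node $i$, with $r_0=\alpha$. The spans at the nodes are nested, and each packet is uniform in the span of its sender. Hence a use of link $i$ raises $r_i$ with probability $a_i(1-\theta^n)$, where $n=r_{i-1}-r_i$.

Regard $n$ as a number of tokens waiting at link $i$. Number the $\alpha$ tokens, and let the waiting token with the highest number be the one that crosses. The tokens at any link then have consecutive numbers. Give a token the label $(i,u)$ if it waits at link $i$ and this link has $u$ uses left up to time $t$. Let $\Psi$ be the bracket of the functions $F_{i,u}$ of the undelivered tokens, in the order of their numbers.

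At the end, $\Psi=1$ if $T\le t$. Otherwise $\Psi=0$, because $F_{i,0}$ has no pole inside the contour. It thus suffices to show that $\Psi$ is a martingale.

Consider a use of link $i$ with $n\ge1$ tokens labeled $(i,u)$. Call their variables $z_1,\dots,z_n$, and put $\varphi_j=(1+\theta z_j)/(1+z_j)$. We compare with the integrand in which all $n$ tokens have the label $(i,u-1)$. Before the use, there is an extra factor $\prod_j\varphi_j$. After it, the extra factor is $1-z_n/(a_i(1+z_n))$ if the last token moves to $(i+1,u)$, and $1$ otherwise. Its mean is $1-(1-\theta^n)z_n/(1+z_n)$. By induction on $n$,
\[
1-\frac{(1-\theta^n)z_n}{1+z_n}-\prod_{j=1}^n\varphi_j=\sum_{j=1}^{n-1}\frac{(1-\theta^j)(z_j-\theta z_{j+1})}{(1+z_j)(1+z_{j+1})}\prod_{l=j+2}^n\varphi_l .
\]
The $j$th summand makes the integrand antisymmetric in $z_j$ and $z_{j+1}$, so it integrates to zero.

It remains to check that deleting a delivered token, whose label is $(L+1,u)$, leaves the bracket unchanged. Its variable $z$ is the last one, and every other token has $u-1$ uses left. The integrand is $O(z^{-2})$ at infinity, so the $z$-integral is a sum of residues outside the circle. The residue at $z=0$ gives the bracket without the token.

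The other poles are at $z=z_j/\theta$. The residue there contains the factor $(1+z_j)^{u-1}$, which cancels the pole at $z_j=-1$. Its new denominators $z_l-z_j$ cancel against the numerator of the cross product. This residue is therefore analytic in $z_j$ inside the circle, and integrates to zero.
\end{IEEEproof}

We use standard facts about Schur functions~\cite[Ch.~I]{Mac}. For a series $G(w)=\sum g_nw^n$ with $g_0=1$, let $s_\nu(G)=\det[g_{\nu_i-i+j}]$. This is non-negative when $G$ is a convergent product of factors $1+\xi w$ and $1/(1-\xi w)$ with $\xi\ge0$. The conjugate partition $\nu'$ satisfies $s_{\nu'}(G)=s_\nu(1/G(-w))$. Write $(G,y)$ for the series $G(w)/(1-yw)$, and $\mu\succ\kappa$ if $\mu_1\ge\kappa_1\ge\mu_2\ge\kappa_2\ge\cdots$. The branching, Pieri and Cauchy identities are
\begin{gather*}
s_\mu(G,y)=\sum_{\kappa\prec\mu}s_\kappa(G)y^{|\mu|-|\kappa|},\qquad
\sum_{\mu\succ\kappa}s_\mu(G)y^{|\mu|-|\kappa|}=G(y)s_\kappa(G),\\
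\sum_\nu s_\nu(G)s_\nu(\xi_1,\dots,\xi_t)=\prod_mG(\xi_m).
\end{gather*}

Let $H(w)=1/Z(-w)$, which is analytic for $|w|<1/\theta$. Draw a partition $\nu$ from the Schur measure~\cite{Oko} with weights $s_\nu(H)s_\nu(1^t)/H(1)^t$. Put
\[J=\{\nu_j+t-j:1\le j\le t\},\qquad R=\min(\mathbb Z_{\ge0}\setminus J)=t-\nu'_1.\]
Independently, draw an $\alpha$-element set $S\subset\mathbb Z_{\ge0}$ with probability $\prod_{m\in S}\theta^m/e_\alpha$. Here $e_n=\theta^{n(n-1)/2}/\prod_{j=1}^n(1-\theta^j)$ is the $n$th elementary symmetric function of $1,\theta,\theta^2,\dots$.

\begin{lemma}\label{lem:schur}
$\Pr\{T\le t\}=\Pr\{S\subseteq J\}$.
\end{lemma}
\begin{IEEEproof}
We have $F_{1,t}(z)=\big(\frac{1+\theta z}{1+z}\big)^tZ(z)/Z(\theta z)$. Replace the first factor by $\prod_{m=1}^t\frac{\xi_m+\theta z}{\xi_m+z}$, with distinct $\xi_m$ near $1$. The integral of Lemma~\ref{lem:int} becomes a sum of residues at $z_j=-\xi_{m_j}$, with distinct indices $m_j$. Sum over the orderings of each set $V$ of indices, using~\cite[III (1.4)]{Mac}:
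\[\sum_{\text{orderings}}\ \prod_{j<l}\frac{x_j-\theta x_l}{x_j-x_l}=\prod_{j=1}^\alpha\frac{1-\theta^j}{1-\theta}.\]
The result is
\[
\prod_{j=1}^\alpha(1-\theta^j)\sum_{|V|=\alpha}\ \prod_{m\in V,\,l\notin V}\frac{\theta\xi_m-\xi_l}{\xi_m-\xi_l}\prod_{m\in V}\frac{H(\theta\xi_m)}{H(\xi_m)}
=\frac1{e_\alpha}\sum_{|V|=\alpha}\frac{\mathsf T_Vf}{f}.
\]
Here $f=\prod_{m<l}(\xi_m-\xi_l)\prod_mH(\xi_m)$, and $\mathsf T_V$ multiplies the variables indexed by $V$ by $\theta$. By the Cauchy identity, $f=\sum_\nu s_\nu(H)\det[\xi_m^{\nu_j+t-j}]$. The operator $\sum_V\mathsf T_V$ multiplies each determinant by the $\alpha$th elementary symmetric function of $\{\theta^m:m\in J\}$, which is $e_\alpha\Pr\{S\subseteq J\mid J\}$. Now let all $\xi_m\to1$.
\end{IEEEproof}

Let $\pi_m=\Pr\{m\in S\}$. Since $\pi_m\le\theta^me_{\alpha-1}/e_\alpha\le\theta^{m-\alpha+1}$,
\begin{equation}\label{eq:piup}
\sum_{m\ge n}\pi_m\le2\theta^{n-\alpha+1}\le\theta^{n-\alpha}.
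\end{equation}
Conversely, let $n\ge\alpha$ and $m<n$. The set $\{0,\dots,\alpha-2,\max(m,\alpha-1)\}$ contains $m$, and has probability at least $\theta^{n-\alpha}\prod_{j\ge1}(1-2^{-j})\ge\theta^{n-\alpha}/4$. By Lemma~\ref{lem:schur},
\begin{equation}\label{eq:pilow}
\Pr\{T>t\}\ge\Pr\{R\in S\}\ge\tfrac14\theta^{n-\alpha}\Pr\{R<n\}\qquad(n\ge\alpha).
\end{equation}

\begin{lemma}\label{lem:up}
For $0<x\le y<1/b$, we have $\Ex(x/y)^{R-\alpha}\le\Phi_{\alpha,t}(y)/\Phi_{\alpha,t}(x)$.
\end{lemma}
\begin{IEEEproof}
Let $U(w)=(1+w)^t$. Then $\Pr\{\nu'=\kappa\}=s_\kappa(U)s_\kappa(Z)/H(1)^t$. For small $y,z>0$, the three identities give
\[\sum_{\hat\kappa}s_{\hat\kappa}(U,y)s_{\hat\kappa}(Z,z)=H(1)^tZ(y)U(z)/(1-yz).\]
Expand both factors on the left by branching. Let $\kappa$ be $\hat\kappa$ without its first part, and sum the geometric series over that part. This yields
\[
H(1)^tZ(y)U(z)=\sum_\kappa\sum_{\mu,\tilde\mu\succ\kappa}s_\mu(U)s_{\tilde\mu}(Z)(yz)^{\max(\mu_1,\tilde\mu_1)}y^{|\kappa|-|\mu|}z^{|\kappa|-|\tilde\mu|}.
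\]
Both sides are power series with non-negative coefficients, so the identity holds for all $z>0$ and $0<y<1/b$. Take $z=1/x$, so that $yz\ge1$, and replace the maximum by $\kappa_1$. By the Pieri identity, the right side is at least $H(1)^tU(1/y)Z(x)\,\Ex(y/x)^{\nu_1'}$. Substituting $\nu'_1=t-R$ gives the claim.
\end{IEEEproof}

We turn to the lower bound, and assume~\eqref{eq:a0} in Lemmas~\ref{lem:arcs}--\ref{lem:low}. We integrate along exact steepest descent curves. This makes every contribution non-negative, so that only a local estimate is needed.

\begin{lemma}\label{lem:arcs}
Let $n\ge1$ be an integer with $I_n(t)>0$, and write $\Phi=\Phi_{n,t}$. There are disjoint, piecewise analytic, simple arcs $\Gamma_1$ from $x_*$ to $-1$, and $\Gamma_2$ from $y_*$ to a point of $(-\infty,-1)$. Apart from their ends, they lie in the upper half-plane $\mathbb H$. The function $1/\Phi$ along $\Gamma_1$ and the function $\Phi$ along $\Gamma_2$ are real, non-negative and decreasing.
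\end{lemma}
\begin{IEEEproof}
Let $h=\ln\Phi$ on $\mathbb H$, with the principal logarithm of each factor. Each factor of $Z$ contributes a non-negative amount to $\im h$. For each $j$, the argument of $(1+\theta^{j+1}w)/(1-\theta^jbw)$ tends to $\pi$ as $w\to\infty$. Hence $\im h\to\infty$, and the set $\{\im h=0\}$ is bounded.

The boundary value of $\im h/\pi$ is a step function. It equals $n$ on $(-1,0)$ and $0$ on $(0,1/b)$. It is at least $1$ on $(1/b,\infty)$, and is non-increasing on $(-\infty,-1)$. At a jump, all limits from $\mathbb H$ lie between the two adjacent values.

Leave $x_*$ vertically and follow the curve $\im h=0$ with $h$ increasing. Leave $y_*$ vertically and follow it with $h$ decreasing. At a critical point, take any branch that preserves the monotonicity. Both curves stay in a bounded set, in which $\Phi$ has finitely many critical points. All zeros and poles of $\Phi$ are real, so both curves reach the real axis. Stop them at the first such points $\omega_1$ and $\omega_2$. The arcs are disjoint, since $\Phi(x_*)>\Phi(y_*)$.

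The boundary values exclude endpoints in $(-1,0)\cup(1/b,\infty)$. The values of $\Phi$ exclude $x_*$ and $y_*$. Near any other point of $[0,1/b]$, $h$ is either a real, locally univalent function or a non-zero multiple of the logarithm of one, so $\im h\ne0$ nearby in $\mathbb H$. Since the arcs do not cross, $\omega_2<\omega_1\le-1$.

Suppose that $\omega_1<-1$. Then $\omega_1$ is neither a zero nor a pole of $\Phi$, so the boundary value there is $0$. The boundary value is thus non-negative to the left of $\omega_1$. By the minimum principle, $\im h\ge0$ in the region between the two arcs. But $h'<0$ on $(x_*,y_*)$, so $\im h<0$ just above this segment. Hence $\omega_1=-1$.
\end{IEEEproof}

For integers $m,u\ge0$, define
\[
A_m(u)=\Res_{w=-1}\Phi_{m,u+1}(w),\qquad B_m(u)=\Res_{w=0}\frac1{\Phi_{m+1,u}(w)},\qquad K(m,l)=\sum_{u\ge t}A_m(u)B_l(u).
\]

\begin{lemma}\label{lem:ker}
We have $\Pr\{m\notin J\}=K(m,m)=1-\sum_{u<t}A_m(u)B_m(u)$. In the setting of Lemma~\ref{lem:arcs}, the events $\{m\notin J\}$, $0\le m<n$, have non-positive pairwise covariances. The number $X$ of these events that occur satisfies
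\begin{equation}\label{eq:green}
\Ex X=\frac1{2\pi^2}\int_{\Gamma_1}\!\int_{\Gamma_2}\mathcal G(x,y)\,|d\Phi(y)|\,\Big|d\frac1{\Phi(x)}\Big|,\qquad
\mathcal G(x,y)=\frac12\ln\Big(1+\frac{4\im x\im y}{|x-y|^2}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
As a function of $m$, $(-1)^mA_m(u)$ is a polynomial of degree exactly $u$. Also $\sum_mB_m(u)w^m=(1+w)^uH(-w)$. Since $s_\nu(1^t)$ is proportional to the Vandermonde determinant of $J$, column operations show that the law of $J$ is proportional to
\[\det[A_m(u)]_{m\in J,\,u<t}\ \det[B_m(u)]_{m\in J,\,u<t}.\]
Moreover, $\sum_mA_m(u)B_m(u')=\Res_{w=-1}(1+w)^{u'-u-1}=\delta_{uu'}$. So $J$ is a biorthogonal ensemble~\cite{Bio}: the probability that it contains a given finite set is the corresponding principal minor of the kernel $\sum_{u<t}A_m(u)B_l(u)$.

Summing a geometric series gives
\begin{equation}\label{eq:K}
K(m,l)=\frac1{(2\pi\ii)^2}\oint\!\!\oint\frac{\Phi_{m,t}(y)}{\Phi_{l+1,t}(x)}\,\frac{dx\,dy}{y-x}.
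\end{equation}
Here $y$ runs over a circle about $-1$ with radius in $(1,1+1/b)$, and $x$ over a small circle about $0$. For $t=0$ the only enclosed pole is $y=x$, and the integral is $\delta_{ml}$. Thus $K$ is the identity minus the kernel of $J$. This proves the first claim, and shows that the covariance for $m\ne l$ is $-K(m,l)K(l,m)$.

Close an arc $\Gamma$ of Lemma~\ref{lem:arcs} with its mirror image. If $f$ is the function that decreases along it, then
\[\frac1{2\pi\ii}\oint f\,dw=\frac1\pi\int_\Gamma f\,d(\im w)=\frac1\pi\int_\Gamma\im w\,|df|\ge0.\]
Lemma~\ref{lem:arcs} applies to $\Phi_{m,u}$ whenever $1\le m\le n$ and $u\ge t$. Also $A_0(u)\ge0$, because each factor of $Z$ has non-negative Taylor coefficients at $-1$. Hence $A_m(u),B_m(u)\ge0$ for $m<n$ and $u\ge t$, and the covariances are non-positive.

Now sum~\eqref{eq:K} over $l=m<n$. One term of the geometric sum has no pole at $x=0$ and drops out, which leaves
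\[\Ex X=\frac1{(2\pi\ii)^2}\oint\!\!\oint\frac{\Phi(y)}{\Phi(x)}\frac{dx\,dy}{(y-x)^2}.\]
Deform the contours to $\Gamma_1$ and $\Gamma_2$ together with their mirror images; no pole is crossed. The four pairs of half-contours add up to the mixed differential of $2\ln|y-x|-2\ln|y-\bar x|=-2\mathcal G$. Since $\mathcal G$ vanishes when either argument is real, integrating by parts in both variables gives~\eqref{eq:green}.\footnote{This way of rewriting a double contour integral is familiar from covariance formulas for the Gaussian free field; see, e.g.,~\cite{GFF}.}
\end{IEEEproof}

\begin{lemma}\label{lem:low}
Let $n\ge1$ be an integer and $I=I_n(t)$. Then $\Pr\{R<n\}\ge ce^{-I}/(1+I)^2$. If $I>0$, then also $y_*/x_*\le C(1+I)$.
\end{lemma}
\begin{IEEEproof}
Assume first that $I>0$. We work in the variable $v=w/(1+w)$; this change preserves $\mathbb H$ and $\mathcal G$. Let $h=\ln\Phi_{n,t}$ and $\delta=v_2-v_1$. Write $\sigma(v)=\sum_d\gamma_d/(d-v)$, with $\gamma_d>0$ and $d\ge a$. Taking second divided differences in~\eqref{eq:tau} gives $h'(v)=(v-v_1)(v-v_2)W(v)$, where
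\[
W(v)=\frac1{1-v}\bigg(\frac n{v_1v_2v}+\sum_d\frac{\gamma_d}{(d-v_1)(d-v_2)(d-v)}\bigg).
\]
In particular, $I=\delta^3W(\bar v)/6$ for some $\bar v\in[v_1,v_2]$.

\emph{Distance to the singularities.} If $v_1\le\delta$, the first term of $W$ gives $I\ge\delta/(24v_1)$. If $a-v_2\le\delta$, the term with $d=a$ gives $I\ge(1-a)\delta/(24(a-v_2))$. In all cases, therefore,
\begin{equation}\label{eq:dist}
\frac\delta{v_1}\le C(1+I),\qquad\frac\delta{a-v_2}\le C(1+I).
\end{equation}
Since $y_*/x_*\le(1+\delta/v_1)/(1-a)$, the second claim follows.

\emph{Curvature.} Let $I\ge1$, and put $\beta_j=|h''(v_j)|=\delta W(v_j)$ for $j=1,2$. By~\eqref{eq:dist}, $W$ varies by a factor of at most $CI$ on $[v_1,v_2]$. Hence $c\le\delta^2\beta_j\le CI^2$. The two terms used above also give $\beta_1\ge1/(2v_1^2)$ if $v_1\le\delta$, and $\beta_2\ge(1-a)/(2(a-v_2)^2)$ if $a-v_2\le\delta$. Both $v_2$ and $a-v_1$ exceed $\delta$. For a small constant $c_1$, the radii $\rho_j=c_1/\sqrt{\beta_j}$ thus satisfy
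\[c\delta/I\le\rho_j\le\tfrac1{20}\min(\delta,v_j,a-v_j).\]

\emph{The arcs near their starting points.} On the disc $|v-v_j|\le\rho_j$, each of $v$, $1-v$, $d-v$ and $v-v_{3-j}$ has relative variation at most $1/20$. Since $1.05/0.95^2<7/6$, integrating $h'$ gives
\[h(v)-h(v_j)=\tfrac12(-1)^j\beta_j(v-v_j)^2(1+\vartheta),\qquad|\vartheta|\le1/6.\]
Along the $j$th arc, $(v-v_j)^2(1+\vartheta)$ is negative, so $\im v\ge|v-v_j|/2$ inside the disc. The quantity $\zeta=|h(v)-h(v_j)|$ increases along the arc, and is at least $5c_1^2/12$ when the arc first leaves the disc. The points with $c_1^2/6\le\zeta\le c_1^2/3$ therefore lie in the disc. They satisfy $|v-v_j|\ge\rho_j/2$, and so $\im v\ge\rho_j/4$.

Restrict~\eqref{eq:green} to these two pieces of the arcs. There $\mathcal G\ge c\rho_1\rho_2/\delta^2\ge c/I^2$, and the product of the variations of $\Phi$ and $1/\Phi$ is at least $ce^{-I}$. Thus $\Ex X\ge ce^{-I}/I^2$. Lemma~\ref{lem:ker} also gives $\Ex X^2\le\Ex X+(\Ex X)^2$. By the Cauchy--Schwarz inequality,
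\[\Pr\{R<n\}=\Pr\{X\ge1\}\ge\frac{\Ex X}{1+\Ex X}\ge\frac{ce^{-I}}{I^2}.\]

\emph{The case $0\le I<1$.} Given $\nu$, choose $\mu\succ\nu$ with probability $s_\mu(H)/(H(1)s_\nu(H))$. By the Pieri and branching identities, $\mu$ has the Schur measure for $t+1$. Since $\mu_1'\le\nu_1'+1$, $R$ is stochastically non-decreasing in $t$. Now $I_n(t)\to\infty$ as $t\to\infty$, with increments of at most $\ln(1/(1-a))$. Applying the previous case at the first $t'>t$ with $I_n(t')\ge1$ gives $\Pr\{R<n\}\ge c$.
\end{IEEEproof}

We can now describe the tail of $T$. Define
\begin{equation}\label{eq:Pi}
\Pi(t)=\sum_{r=1}^\alpha(-1)^{r-1}\frac{\prod_{j=0}^{r-1}(\theta^{j-\alpha}-1)}{\theta^{-r}-1}
\bigg(1+\Res_{w=-1}\Big(\frac{1+\theta^rw}{1+w}\Big)^t\frac{Z(w)}{wZ(\theta^rw)}\bigg).
\end{equation}
Each quotient $Z(w)/Z(\theta^rw)$ is a rational function, so this is a finite formula.

\begin{theorem}\label{thm:dense}
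For every integer $t\ge1$, the coding delay $T$ of a dense code of size $\alpha$ with success parameters $\{a_i\}$ satisfies $\Pr\{T>t\}\le\min\{e^{-E(t)},\Pi(t)\}$. Under~\eqref{eq:a0},
\begin{equation}\label{eq:two}
\frac{c\,e^{-E(t)}}{(1+E(t))^3}\le\Pr\{T>t\}\le e^{-E(t)}.
\end{equation}
If in addition $E(t)>0$, then
\begin{equation}\label{eq:fine}
\frac{\Pi(t)}{1+\Pi(t)+4e^{-E(t)}}\le\Pr\{T>t\}\le\Pi(t).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We omit the argument $t$. For an admissible pair, Lemma~\ref{lem:schur} and~\eqref{eq:piup} give
\[\Pr\{T>t\}\le\Pr\{\max S\ge R\}\le\Ex\min(1,\theta^{R-\alpha})\le\Ex(x/y)^{R-\alpha}.\]
By Lemma~\ref{lem:up}, $\Pr\{T>t\}\le e^{-E}$.

If $E=I_\alpha$, the lower bound in~\eqref{eq:two} follows from~\eqref{eq:pilow} and Lemma~\ref{lem:low} with $n=\alpha$. Otherwise, $y_*/x_*>1/\theta$ at $n=\alpha$. By continuity, this ratio equals $1/\theta$ at some real $n_*>\alpha$. The pair at $n_*$ is admissible, so $E\ge I_{n_*}+(n_*-\alpha)\ln(1/\theta)$.

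Let $n=\lfloor n_*\rfloor$. Testing $I_{n_*}$ with the optimal pair for $n$ gives $I_{n_*}\ge I_n-\ln(C(1+I_n))$, by Lemma~\ref{lem:low}. Therefore
\[I_n+(n-\alpha)\ln(1/\theta)\le E+\ln(C(1+I_n)).\]
This implies $1+I_n\le C(1+E)$, and then $\theta^{n-\alpha}e^{-I_n}\ge ce^{-E}/(1+E)$. Now~\eqref{eq:pilow} and Lemma~\ref{lem:low} give~\eqref{eq:two}.

Next let $Y=|S\setminus J|$, so that $\Pr\{T>t\}=\Pr\{Y\ge1\}$ and $\Ex Y=\sum_m\pi_mK(m,m)$. Removing one variable from an elementary symmetric function gives
\[\pi_m=\sum_{r=1}^\alpha(-1)^{r-1}\theta^{mr}\frac{e_{\alpha-r}}{e_\alpha},\qquad \frac{e_{\alpha-r}}{e_\alpha}=\theta^r\prod_{j=0}^{r-1}(\theta^{j-\alpha}-1).\]
The proof of the first claim of Lemma~\ref{lem:ker} does not use~\eqref{eq:a0}. For $0<z<1$, that claim gives
\begin{align*}
\sum_mz^mK(m,m)&=\frac1{1-z}-\sum_{u<t}\Res_{w=-1}\frac{Z(w)(1+zw)^u}{Z(zw)(1+w)^{u+1}}\\
&=\frac1{1-z}\bigg(1+\Res_{w=-1}\Big(\frac{1+zw}{1+w}\Big)^t\frac{Z(w)}{wZ(zw)}\bigg).
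\end{align*}
Hence $\Ex Y=\Pi$, and $\Pr\{T>t\}\le\Pi$.

Finally, let $E>0$, and let $n\ge\alpha$ be the largest integer with $I_n>0$. Since $I_{n+1}=0$, we have $E\le(n+1-\alpha)\ln(1/\theta)$. By~\eqref{eq:piup}, $\sum_{m\ge n}\pi_m\le2e^{-E}$.

For $m\ne l$, the inequality $\Pr\{m,l\in S\}\le\pi_m\pi_l$ is equivalent to Newton's inequality $\tilde e_{\alpha-2}\tilde e_\alpha\le\tilde e_{\alpha-1}^2$, where the $\tilde e_r$ are the elementary symmetric functions of $\{\theta^j:j\ne m,l\}$. So, by Lemma~\ref{lem:ker}, the pairs with $m,l<n$ contribute at most $\Pi^2$ to $\Ex Y(Y-1)$. The other pairs contribute at most $2\Pi\sum_{m\ge n}\pi_m\le4\Pi e^{-E}$. The bound $\Pr\{Y\ge1\}\ge\Pi^2/\Ex Y^2$ now gives~\eqref{eq:fine}.
\end{IEEEproof}

\subsection{CC: Capacity-Achieving and Other Regimes}
The chunks compete for slots, so their decoding times are dependent. The next lemma shows that the dependence is weak, however long the network is.

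\begin{lemma}\label{lem:na}
Let $P=\Pr\{T>t\}$, and let $Q$ be the number of chunks not decoded by time $t$. Then $\Ex e^{zQ}\le(1-P+Pe^z)^q$ for all real $z$, and $\Pr\{D\le t\}\le(1-P)^q$. For $q\ge2$,
\[\Pr\{D\le t\}\ge(1-P)^q-2qP^2\ln(1/P)-2P/q.\]
\end{lemma}
\begin{IEEEproof}
For each link $i$ and slot $u\le t$, let $\xi^j_{iu}$ indicate the arrival of a packet of chunk $j$. For each $(i,u)$ at most one of these indicators equals $1$, and different pairs $(i,u)$ are independent. The family is therefore negatively associated~\cite{JP,DR}: two functions of disjoint subfamilies that are monotone in the same direction have non-positive covariance.

Given all the indicators, the chunks fail independently, with probabilities $f_j=f(\xi^j)$. The function $f$ is non-increasing. Indeed, we may raise $r_i$ when $\xi_{iu}=1$ and an independent uniform variable falls below $1-\theta^{r_{i-1}-r_i}$. The new value of $r_i$ is then non-decreasing in $\xi_{iu}$, $r_{i-1}$ and $r_i$. Negative association gives the bound on $\Ex e^{zQ}$, and $z\to-\infty$ gives the second claim.

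The function $\sum_{l<j}f_l+\prod_{l<j}(1-f_l)$ is non-decreasing in each $f_l$, so its covariance with $f_j$ is non-positive. Induction on $j$ yields
\begin{equation}\label{eq:cov}
\Pr\{D\le t\}=\Ex\prod_j(1-f_j)\ge(1-P)^q+\binom q2\Cov(f_1,f_2).
\end{equation}

Expand $f$ in products of the orthonormal variables $\chi_{iu}=(\xi_{iu}-a_i)/\sqrt{a_i(1-a_i)}$. For two different chunks, $\Ex\chi^1_{iu}\chi^2_{iu}=-a_i/(1-a_i)\in[-1/(q-1),0)$. Only the terms of odd degree contribute negatively to the covariance, and $\Ex f^2\le P$. If $f^{(1)}$ is the linear part of $f$ and $\varsigma^2=\Ex(f^{(1)})^2$, then
\[\Cov(f_1,f_2)\ge-\frac{\varsigma^2}{q-1}-\frac P{(q-1)^3}.\]

We bound $\varsigma$ as in the level-one inequality~\cite{OD}, and may assume $\varsigma>0$. The coefficients of $f^{(1)}$ are non-positive, and $\Ex e^{-z(\xi_{iu}-a_i)}\le e^{a_iz^2/2}$ for $z\ge0$. As $a_i\le1/2$, it follows that $\Ex e^{zf^{(1)}/\varsigma}\le e^{z^2}$. Jensen's inequality under the density $f/P$ gives $z\varsigma/P\le z^2+\ln(1/P)$. Hence $\varsigma^2\le4P^2\ln(1/P)$, and~\eqref{eq:cov} completes the proof.
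\end{IEEEproof}

The next two theorems are our main results.

\begin{theorem}\label{thm:law}
Consider a CC with $q\ge2$ chunks over a line network of $L\ge2$ links with deterministic regular transmissions and Bernoulli losses. For every integer $t\ge1$,
\[\Pr\{D>t\}=\Big(1+O\Big(\frac{\ln^4q}q\Big)\Big)\big(1-e^{-q\Pi(t)}\big),\]
with $\Pi$ as in~\eqref{eq:Pi}. The implied constant does not depend on $t$, $L$, $\alpha$, $\mathbb F$ or $\{p_i\}$.
\end{theorem}
\begin{IEEEproof}
We always have $\Pr\{D>t\}\le\min(1,q\Pi)\le2(1-e^{-q\Pi})$, so we may assume that $q$ is large. Let $P=\Pr\{T>t\}$. If $P>\ln q/q$, then $\Pr\{D>t\}$ and $1-e^{-q\Pi}$ both lie in $[1-1/q,1]$.

Otherwise, \eqref{eq:two} gives $0<E\le\ln(1/P)$ and $e^{-E}\le CP(1+\ln(1/P))^3=O(\ln^4q/q)$. By~\eqref{eq:fine}, $-\ln(1-P)=(1+O(\ln^4q/q))\Pi$. The function $1-e^{-x}$ is concave, increasing and zero at $0$. So $1-(1-P)^q$ and $1-e^{-q\Pi}$ agree up to the same relative error. Finally, the error term in Lemma~\ref{lem:na} is $O(\ln^3q/q)\min(1,qP)$.
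\end{IEEEproof}

For $\ell\ge0$, define
\begin{equation}\label{eq:N}
N(\ell)=\inf\frac{\ell+\alpha\ln(y/x)+\ln(Z(y)/Z(x))}{\ln((1+y)/(1+x))}
=\inf\frac{\ell+\int\tau_\alpha(v)\frac{dv}{1-v}}{\int\frac{dv}{1-v}}.
\end{equation}
The infimum is over the admissible pairs with $x<y$, and the integrals run from $x/(1+x)$ to $y/(1+y)$. The function $N$ is increasing and concave. Since $\tau_\alpha>\alpha/a$, we have $N(0)\ge k/p$.

\begin{theorem}\label{thm:main}
Consider a CC with $q\ge1$ chunks over the network of Theorem~\ref{thm:law}. Let $0<\epsilon<1$ and $\ell=\ln(q/\epsilon)$. Then $D_\epsilon\le N(\ell)+1$. Under~\eqref{eq:a0}, there are constants $C_0,C_1$ such that, for $\epsilon\le1/2$ and $\ell\ge C_1$,
\begin{equation}\label{eq:sand}
N\big(\ell-3\ln(1+\ell)-C_0\big)<D_\epsilon\le N(\ell)+1,
\end{equation}
and consequently
\begin{equation}\label{eq:eta}
\eta=\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big)\Big(N(\ell)-\frac kp\Big).
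\end{equation}
All constants depend only on $a_0$, and are absolute for $q\ge2$.
\end{theorem}
\begin{IEEEproof}
By the definitions, $E(t)>\ell$ if and only if $t>N(\ell)$. At $t=\lfloor N(\ell)\rfloor+1$, Theorem~\ref{thm:dense} and a union bound give $\Pr\{D>t\}\le qe^{-\ell}=\epsilon$.

Let $C_0=\ln(2/c)$, with $c\le1$ from~\eqref{eq:two}. Put $\ell'=\ell-3\ln(1+\ell)-C_0$, which is non-negative if $C_1$ is large. At $t=\lfloor N(\ell')\rfloor$ we have $E(t)\le\ell'$, so $\Pr\{T>t\}\ge2\epsilon/q$. By Lemma~\ref{lem:na}, $\Pr\{D>t\}\ge1-e^{-2\epsilon}>\epsilon$. This proves~\eqref{eq:sand}.

By concavity, $N(\ell')-k/p\ge(\ell'/\ell)(N(\ell)-k/p)$. By~\eqref{eq:N}, $N(\ell)-k/p\ge\ell/\ln(1/(1-a))\ge c\ell$. Together these give~\eqref{eq:eta}.
\end{IEEEproof}

We now estimate $N$ in elementary terms. Put
\[\Lambda=\sum_{i=1}^L\frac p{p_i}\le L,\qquad M=\min_{0<\gamma\le1}\bigg(\alpha\gamma+\sum_{i=1}^L\frac p{p_i-p+\gamma p}\bigg).\]
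For $v<a$ we have $b_iv<1-v$. So the term of link $i$ with index $j\ge1$ in~\eqref{eq:sigma} is at most $\theta^j/((1-\theta^j)a_i)$. Summing over $j$ gives
\begin{equation}\label{eq:sb}
\sum_i\frac{1-a_i}{a_i-v}\le\sigma(v)\le\sum_i\Big(\frac{1-a_i}{a_i-v}+\frac1{1-v}+\frac2{a_i}\Big)\le\sum_i\Big(\frac1{a_i-v}+\frac2{a_i}\Big).
\end{equation}
In the next three proofs we write $v=a/(1+\gamma)$, that is, $w=a/(1-a+\gamma)$.

\begin{corollary}\label{cor:up}
For all $q\ge1$, $\alpha\ge1$ and $0<\epsilon<1$,
\[\eta\le\frac kp\bigg(3\sqrt{\frac{\Lambda+\ell}\alpha}+7\,\frac{\Lambda+\ell}\alpha\bigg).\]
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:sb}, $a\tau_\alpha\le\alpha+\alpha\gamma+\Lambda/\gamma+3\Lambda$. The range $\gamma_0\le\gamma\le2\gamma_0$ is admissible, and its length in $v$ is $a\gamma_0/((1+\gamma_0)(1+2\gamma_0))$. With $m=\Lambda+\ell$, \eqref{eq:N} gives
\[aN(\ell)\le\alpha+2\gamma_0(\alpha+\ell)+m/\gamma_0+3m.\]
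For the best $\gamma_0$, the right side is at most $\alpha+3\sqrt{\alpha m}+6m$. The extra slot in Theorem~\ref{thm:main} adds $a\le m$.
\end{IEEEproof}

\begin{corollary}\label{cor:order}
Let $q\ge2$ and $\epsilon\le1/2$, and let $\ell$ exceed a suitable absolute constant. Then, with absolute implied constants,
\[\eta=\Theta\Big(\frac qp\big(\ell+\sqrt{\alpha\ell}+M\big)\Big).\]
In particular, $\eta=o(k/p)$ if and only if $\alpha=\omega(\Lambda+\ell)$. If any two success parameters differ by at least $\gamma_e$, then $M\le2\sqrt\alpha+(p/\gamma_e)(1+\ln L)$.
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:eta}, it suffices to estimate $aN(\ell)-\alpha$. Let $\gamma_0$ attain $M$, and put $\Delta=\min(1/2,\sqrt{\ell/\alpha})$. The range $\gamma_0\le\gamma\le\gamma_0+\Delta$ is admissible, and its length in $v$ is at least $a\Delta/5$. By~\eqref{eq:sb}, $aN(\ell)-\alpha\le6M+\alpha\Delta+5\ell/\Delta$. This is the upper bound.

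For the lower bound, \eqref{eq:sb} gives $a\tau_\alpha-\alpha\ge M/2$ for all $\gamma$; for $\gamma>1$, use $M\le\alpha+\Lambda$. Also $a\tau_\alpha-\alpha\ge\alpha(a-v)/a$, and the weight $1/(1-v)$ lies in $[1,2]$. Considering intervals of each length $\delta\le a$ in~\eqref{eq:N},
\[aN(\ell)-\alpha\ge\inf_{0<\delta\le a}\Big(\frac{\alpha\delta}{4a}+\frac{a\ell}{2\delta}\Big)\ge\max\Big(\sqrt{\alpha\ell/2},\ \ell/2\Big).\]

Since $\gamma p_i\le p_i-p+\gamma p\le p_i$ for $\gamma\le1$, we have $\Lambda\le M\le2\sqrt{\alpha\Lambda}+2\Lambda$. This gives the criterion. For the last claim, take $\gamma=\alpha^{-1/2}$, and note that the $j$th smallest parameter is at least $p+(j-1)\gamma_e$.
\end{IEEEproof}

For identical links, the leading constant involves the function $\mathcal J(x)=\int_2^x\sqrt{u^2-4}\,du$, which we set to $0$ for $x\le2$. This is the right-tail rate function of the largest eigenvalue of the Gaussian unitary ensemble, whose connection with tandem queues is known~\cite{Bar}. Let $g:[0,\infty)\to[2,\infty)$ be its inverse.

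\begin{corollary}\label{cor:const}
Let all $p_i=p$, $q\ge2$ and $\epsilon\le1/2$. If $\ell\to\infty$ and $(L+\ell)/\alpha\to0$, then
\[\eta=(1+o(1))\,\frac{\sqrt{(q-p)kL}}p\;g\Big(\frac\ell L\Big).\]
\end{corollary}
\begin{IEEEproof}
Write $at=\alpha+x\sqrt{(1-a)\alpha L}$, with $0<x\le2g(\ell/L)$, and $\gamma=u\sqrt{(1-a)L/\alpha}$. By~\eqref{eq:sb},
\[a(t-\tau_\alpha)=\sqrt{(1-a)\alpha L}\,\big(x-u-1/u-o(1)\big),\]
where the $o(1)$ term is non-negative and uniform in $u$. This is positive only if $u<x$, which forces $\gamma=o(1)$ because $g(r)=O(\sqrt{1+r})$. In that range every pair is admissible, and $|dv|/(1-v)=(1+o(1))a\,|d\gamma|/(1-a)$.

Differentiating in $x$ shows that $\int_0^\infty(x-u-1/u)_+\,du=\mathcal J(x)$. So~\eqref{eq:tau} gives $E(t)=(1+o(1))L\,\mathcal J(x-o(1))$. Fix a small $\varepsilon'>0$. By the convexity of $\mathcal J$, eventually $E(t)>\ell$ at $x=(1+\varepsilon')g(\ell/L)$, and $E(t)\le\ell$ at $x=(1-\varepsilon')g(\ell/L)$. This locates $N(\ell)$, and~\eqref{eq:eta} completes the proof.
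\end{IEEEproof}

\subsection{CC with Precoding: Capacity-Approaching with a Gap}
As in~\cite{MHL,HB}, an erasure code now expands the message into $k'=q\alpha$ intermediate packets, and the CC is applied to these. Fix $0<\gamma_a,\gamma_b,\gamma_c<1$. We assume that the precode recovers the message whenever at most a fraction $(1+\gamma_a)\gamma_b$ of the chunks is missing. Let $t_*$ be the first time at which the expected fraction of undecoded chunks is at most $\gamma_b$.

\begin{theorem}\label{thm:pre}
Let $q\ge2$ and $\ell_b=\ln(1/\gamma_b)$. The coding delay of the precoded CC exceeds $t_*$ with probability at most $\exp(-\gamma_a^2\gamma_bq/3)$. We have $t_*\le N(\ell_b)+1$. If $\ell_b\ge C_1$, then also $t_*>N(\ell_b-3\ln(1+\ell_b)-C_0)$. Finally, $t_*\le(1+\gamma_c)k'/p$ whenever
\[\alpha\ge25(\Lambda+\ell_b)/\gamma_c^2.\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:na}, the Chernoff bound for binomial variables applies to $Q$. This gives the first claim. The time $t_*$ equals $D_{\gamma_b}$ for a single chunk with success parameters $\{a_i\}$, and this code has the same $N$ and $\Lambda$. The other claims thus follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:up}, since $3/5+7/25<1$.
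\end{IEEEproof}

\section{Poisson Transmissions and Bernoulli Losses}
Here the packets of a given chunk arrive over link $i$ at rate $a_i=\lambda_ip_i/q$, and different chunks are independent. Put $p=\min_i\lambda_ip_i$ and $a=p/q$. Redefine
\[
\tau_\alpha(v)=\frac\alpha v+\sum_{i=1}^L\sum_{j\ge0}\frac{\theta^j}{a_i-\theta^jv},\qquad
E(t)=\sup\int_x^y(t-\tau_\alpha)\,dv,\qquad
N(\ell)=\inf\frac{\ell+\int_x^y\tau_\alpha\,dv}{y-x},
\]
where both extrema are over $0<\theta y\le x<y<a$.

\begin{theorem}\label{thm:poi}
For Poisson transmissions, $L\ge2$ and $q\ge1$, the bounds~\eqref{eq:two} hold for all real $t>0$. For $\epsilon\le1/2$ and $\ell=\ln(q/\epsilon)\ge C_1$,
\[N\big(\ell-3\ln(1+\ell)-C_0\big)\le D_\epsilon\le N(\ell),\]
and~\eqref{eq:eta} holds. All constants are absolute.
\end{theorem}
\begin{IEEEproof}
Consider the slotted model with success parameters $\Delta a_i$ and deadline $\lfloor t/\Delta\rfloor$, and let $\Delta\to0$. Its rank process has finitely many states. Its one-slot transition matrix is the identity plus $\Delta$ times the Poisson generator, up to $O(\Delta^2)$. So its failure probability converges to $\Pr\{T>t\}$.

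Let $\tau^\Delta_\alpha$ be the function in~\eqref{eq:tau} for this model. Then $\Delta\tau_\alpha^\Delta(\Delta v)\to\tau_\alpha(v)$ locally uniformly on $(0,a)$. For small $\Delta$, this function is at least $\alpha/v+1/(2(a-v))$. The supremum defining the slotted exponent may therefore be restricted to a fixed compact subset of $(0,a)$. There the admissibility constraint converges to $\theta y\le x$. Hence the slotted exponent converges to $E(t)$, and~\eqref{eq:two} passes to the limit with $a_0=1/2$. The remaining claims follow as in Theorem~\ref{thm:main}, without rounding.
\end{IEEEproof}

\section{Discussion}
\begin{table}[ht]
\centering
\caption{Bounds for Regular Transmissions and Bernoulli Losses, under the Conditions of the Cited Statements}
\label{tab}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|}
\hline
Quantity & Heidarzadeh and Banihashemi~\cite{HB} & This paper\\ \hline
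$\Pr\{D>t\}$ & upper bound & relative error $O(\ln^4q/q)$ (Theorem~\ref{thm:law})\\ \hline
$\eta$, arbitrary parameters & $O\big(\frac kp(\frac L\alpha\ln\frac{kL}\epsilon)^{1/3}\big)$ & $\big(1+O(\frac{\ln\ell}\ell)\big)\big(N(\ell)-\frac kp\big)$ (Theorem~\ref{thm:main})\\ \hline
$\eta$, unequal parameters & $O\big(\frac k{p\gamma_e}(\frac L\alpha\ln\frac{kL}\epsilon)^{1/3}\big)$ & $O\big(\frac kp(\sqrt{\ell/\alpha}+\frac\ell\alpha+\frac{p\ln L}{\gamma_e\alpha})\big)$ (Corollary~\ref{cor:order})\\ \hline
Sufficient $\alpha$ with precoding & $\Omega\big(\frac L{\gamma_c^3}\ln\frac L{\gamma_b\gamma_c}+L^4\ln\frac L{\gamma_b}\big)$ & $\frac{25}{\gamma_c^2}\big(\Lambda+\ln\frac1{\gamma_b}\big)$ (Theorem~\ref{thm:pre})\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} compares our results with those of~\cite{HB}. Wherever~\eqref{eq:old} applies, the bound of Corollary~\ref{cor:up} is already of smaller order. Theorem~\ref{thm:main} goes further: for $q\ge2$, $\epsilon\le1/2$ and $q/\epsilon\to\infty$, no bound on the overhead of these codes can improve on $N(\ell)-k/p$ by a constant factor, for any choice of links, field and chunk size.

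The results also show how the individual links matter. Under the conditions of Corollary~\ref{cor:order}, link $i$ counts with weight $p/p_i$ towards the chunk size needed to achieve the capacity. The size of the overhead depends, through $M$, on how many links are nearly as bad as the worst one. With identical links and $\alpha\ge L$, $M$ grows like $\sqrt L$. With parameters separated by $\gamma_e$, the length enters the bound only through $\ln L/\gamma_e$.

Some cases remain open. For $q=1$ with regular transmissions, the constants in our lower bounds deteriorate as $p\to1$, and for the lossless case we prove only the exact law and the upper bounds. We do not claim that the powers of the logarithms in the error terms are optimal. We have not treated overlapping chunks, or the average coding delay of~\cite{HB}, in which only the traffic is averaged out.

\end{document}
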